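# Detection of Signal Regions From Summary Statistics and a Reference Panel: A Valid Quadratic Scan and the Critical Panel Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of signal regions among $p$ variants when the scores are Gaussian with known variances, but their linkage disequilibrium (LD) must be learned from an independent panel of $m$ genomes from the same population. We construct a quadratic scan that controls the family-wise error rate in finite samples, for every LD matrix and every genotype distribution. It compares the total variance seen in the panel with the known total, which limits the LD that the panel can have missed.

For windows of $p^{o(1)}$ variants with no dominant eigenvalue, under mild conditions on the panel size and the allele counts, we give an explicit signal strength above which the power tends to one. No test that is valid for all populations can improve this strength, even in its constant. This lower bound assumes equal allele frequencies, bounded eigenvalues, a panel that is not extremely small, and a window that is either long or made of independent exchangeable blocks. The LD outside the window is unrestricted.

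The boundary has a phase transition in $m$. Take $L\gg\log p$ unlinked variants of frequency $f$ and $m\le p$ haplotypes. To first order, the detection guarantee for known LD can be kept if and only if $mf\ge\frac12(\log p)^2$ when $f^2L\ll\log p$, and if and only if $m\ge\frac8{27}\sqrt L(\log p)^{3/2}$ when $f^2L\gg\log p$.

## 1 Introduction

Many genetic effects are too weak to be found one variant at a time. Region-based tests pool neighbouring variants, and scan statistics avoid fixing the regions in advance. Jeng, Cai and Li (2010) established the optimality of a mean scan for independent scores with a common effect. Zhang, Wang and Yao (2023) proposed a binary search calibrated with individual-level data.

For correlated scores and effects of both signs, Li, Liu and Lin (2017) introduced the quadratic scan Q-SCAN. Under conditions on the eigenvalues, the window lengths and the range of dependence, they showed that it detects a region $I$ when
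$$\|\mu_I\|_2^2\ge(1+\epsilon)\,2\|\Sigma_I\|_F\sqrt{\log p}. \tag{1}$$
Here $\mu_I$ and $\Sigma_I$ are the mean and covariance of the scores in $I$. They noted that the scores are often public. Both their statistic and their Monte Carlo threshold, however, require $\Sigma$, which they compute from the study genotypes.

When only summary statistics are available, quadratic tests usually take $\Sigma$ from a reference panel (Liu et al. 2010; de Leeuw et al. 2015; Bakshi et al. 2016). This substitution can err in both directions. A correlation matrix for $L$ variants estimated from $m$ genomes has rank at most $m$. Its squared Frobenius norm is therefore at least $L^2/m$, which overstates the null variance when LD is weak and $m\ll L$. A panel can also miss a rare haplotype that creates a large eigenvalue, and a genome scan offers many opportunities for this to happen.

Panel noise has been studied by simulation for gene-set tests (Vsevolozhskaya et al. 2019). It has been treated by regularization in imputation (Pasaniuc et al. 2014) and by a variance correction in joint regression (Frostig and Heller 2022). Under moment assumptions, $\|\Sigma_I\|_F$ can be estimated from far fewer than $L$ samples (Chen and Qin 2010; Kong and Valiant 2017). To our knowledge, these results do not determine what can be detected at genome-wide significance with a panel of a given size.

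In this paper we give a scan that is valid with no assumption on LD and no moments beyond the known variances. We derive its detection boundary and prove a matching lower bound over all valid tests, under the conditions of Section 3. In that setting, a panel above an explicit critical size costs nothing to first order, while below that size no valid test retains (1).

Section 2 describes the model and the procedure. Section 3 gives the detection boundary and the critical panel size. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 The Statistical Model and the Quadratic Scan With a Reference Panel

### 2.1 Summary Statistics and the Panel

Let $X\in\mathbb R^p$ be the centred, possibly weighted, genotype of a random member of the population. Write $P$ for its law and $\Sigma=\mathrm E XX^T$. We observe
$$U\sim N(\mu,\Sigma)\qquad\text{and, independently,}\qquad X_1,\dots,X_m\ \text{i.i.d. from }P.$$
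The diagonal of $\Sigma$ is positive and known. Nothing else about $P$ is known. We take $m$ even and $p\ge3$, and put $k=\log p$.

The main example is a phased panel with known minor allele frequencies $f_j$. There $X_j=(H_j-f_j)/\sqrt{f_j(1-f_j)}$ with $H_j\in\{0,1\}$, and $U$ consists of $z$-scores. We call this the *haplotype model*.

A window is an interval $I$ with $L_{\min}\le|I|\le L_{\max}$. For a given window, let $L=|I|$ and let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\Sigma_I$. Put
$$S=\operatorname{tr}\Sigma_I,\qquad F=\|\Sigma_I\|_F,\qquad W=\|X_I\|_2^2,\qquad v^2=\operatorname{Var}W.$$
Thus $S=\mathrm EW$ is known, while $\lambda$, $F$ and $v$ are not. The scan statistic is $Q(I)=\|U_I\|_2^2-S$. Q-SCAN divides this quantity by $\sqrt2F$.

### 2.2 Critical Values

Let $\psi(u)=-\frac12\log(1-2u)-u$ for $0\le u<\frac12$. With known LD, the Chernoff critical value for $Q(I)$ at level $e^{-z}$ is
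$$q(\lambda,z)=\inf_{0<\theta<1/(2\lambda_1)}\frac1\theta\Big\{z+\sum_j\psi(\theta\lambda_j)\Big\}.$$

We need a version that treats the small eigenvalues only through their sum of squares. For $0\le a<\frac12$, let $\psi_a$ vanish on $[0,a]$. On $[a,\frac12)$, let it equal $\psi$ minus the second-order Taylor polynomial of $\psi$ at $a$. For $b_1\ge\dots\ge b_L\ge0$ and $F'\ge0$, define
$$\bar q(b,F',z)=\inf_{0\le a<1/2,\ \ 0<\theta<1/(2b_1)}\ \frac1\theta\Big\{z+\frac{\theta^2F'^2}{(1-2a)^2}+\sum_j\psi_a(\theta b_j)\Big\}.$$

### 2.3 The Scan Procedure

Haplotypes absent from the panel can carry only the part of $S$ that the rest of the population leaves unexplained. We measure this deficit as follows. For a nonempty $\mathcal A\subset\{1,\dots,m\}$, $x>0$ and $0<\gamma<1$, let
$$\hat\Sigma_{\mathcal A}=\frac1{|\mathcal A|}\sum_{i\in\mathcal A}X_{i,I}X_{i,I}^T,\qquad
D_{\mathcal A}(x,\gamma)=\frac S{\gamma|\mathcal A|}\Big[x-\sum_{i\in\mathcal A}\log\Big(1-\gamma+\gamma\frac{W_i}S\Big)\Big]_+,$$
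where $W_i=\|X_{i,I}\|_2^2$. We drop the subscript for the whole panel and use subscripts 1 and 2 for its two halves. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_L$ be the eigenvalues of $\hat\Sigma$.

Fix $\alpha\in(0,1)$. Put $\Gamma=\{e^{-j/k}:1\le j\le\lceil k^2\rceil\}$ and $\ell=\log(|\Gamma|L_{\max})$. Let $K$ be the least positive integer with $(K+3)e^{-K}\le\alpha/(pL_{\max})$.

**Step 1.** For each window, compute
$$\hat F=\min_{\gamma\in\Gamma}\Big[\frac{\{\operatorname{tr}(\hat\Sigma_1\hat\Sigma_2)+2\hat\lambda_1D_2(K+\ell,\gamma)\}^{1/2}}{1-\gamma}+D_1(K+\ell,\gamma)\Big].$$

**Step 2.** For $x=1,\dots,K$ and $\gamma\in\Gamma$, form the inflated spectrum
$$b(x,\gamma)=\frac{\hat\lambda}{1-\gamma}+\big(D(x+\ell,\gamma),0,\dots,0\big).$$

**Step 3.** Call $I$ a *candidate* if $Q(I)>h_I$, where
$$h_I=\max_{1\le x\le K}\ \min_{\gamma\in\Gamma}\ \bar q\big(b(x,\gamma),\hat F,K+1-x\big).$$

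**Step 4.** Report the candidate with the largest $Q(I)-h_I$. Remove all candidates that meet it, and repeat.

Step 3 is a graded form of the method of Berger and Boos (1994), in which the error exponent is shared between the panel and the scores in every possible way. Step 4 is the selection rule used by Jeng, Cai and Li (2010) and by Li, Liu and Lin (2017). Every candidate overlaps a reported region.

### 2.4 Control of the Family-Wise Error Rate

**Theorem 1.** *In the model of Section 2.1, for every $P$, $\mu$ and even $m\ge2$,*
$$\mathbb P(\text{some window with }\mu_I=0\text{ is a candidate})\le\alpha.$$

The theorem places no restriction on the eigenvalues, the range of LD or the allele frequencies. The quantity $v$ may be infinite.

## 3 Asymptotic Properties of the Scan Procedure

Let $p\to\infty$ with $\alpha$ fixed. The window $I$ and all other quantities may depend on $p$. Put
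$$\Delta=\frac{Sk}m+v\sqrt{\frac km}.$$

### 3.1 Bound of the Threshold Under Arbitrary LD

**Theorem 2.** *Assume*

**(A)** *$\log L_{\max}=o(k)$, $m\le p$ and $\Delta=o(S)$.*

*Then, for each fixed $\epsilon>0$,*
$$h_I\le(1+\epsilon)\,q(\lambda,k)+O_P(k\Delta).$$
*If also $k\Delta=o\{q(\lambda,k)\}$ and $\|\mu_I\|_2^2\ge(1+\epsilon)q(\lambda,k)$, then $I$ is a candidate with probability tending to one.*

### 3.2 The Detection Boundary

Define
$$\rho=\max_{\substack{x_1,x_2,y,z\ge0\\x_1+x_2+y+z=k}}\Big\{2F\sqrt z+2y\Big(\frac{Sx_1}m+v\sqrt{\frac{2x_2}m}\Big)\Big\}. \tag{2}$$
Note that $\rho\ge2F\sqrt k$ and $\rho\asymp F\sqrt k+k\Delta$.

The four variables are the exponents of four chance events that together produce a false signal:

- At cost $x_1$, the panel misses a fraction $x_1/m$ of the population.
- At cost $x_2$, it overstates the total variance of the rest.
- At cost $y$, the score is large along a direction that holds all the unseen variance.
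- At cost $z$, the other directions fluctuate upward.

**Theorem 3.** *Assume (A) and*

**(B)** *$\lambda_1\sqrt k=o(F)$;*

**(C)** *$\mathrm E(S-W)_+^3=O(v^3)$, or $kv\sqrt{k/m}=o(\rho)$.*

*Then $h_I\le\{1+o_P(1)\}\rho$. If $\|\mu_I\|_2^2\ge(1+\epsilon)\rho$ for a fixed $\epsilon>0$, then $I$ is a candidate with probability tending to one.*

Condition (B) holds if the eigenvalues are bounded, the variances are bounded below and $L/k\to\infty$, as Li, Liu and Lin (2017) assume. Condition (C) affects only the constant.

The next theorem applies to all tests, whether or not they use a quadratic statistic.

**Theorem 4.** *Consider the haplotype model with a common frequency $f\le\frac12$. Let $P_0$ be a law of $L$ variants, and compute $\lambda$ and $\rho$ from $P_0$. Assume*
$$\lambda_1=O(1),\quad L/k\to\infty,\quad\log L=o(k),\quad mf\to\infty,\quad m^2/(Lk)\to\infty.$$
*Assume also one of the following:*

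*(i) $f^2L/k\to\infty$;*

*(ii) $P_0$ consists of i.i.d. blocks of a fixed number $r\ge1$ of variants, which are exchangeable and nonnegatively correlated within a block.*

*Let a test of $\mu=0$, based on all the scores and the whole panel, have level $\alpha$ for every haplotype law with these frequencies. Fix $\epsilon\in(0,1)$. Then its power is at most $\alpha+o(1)$ for some window $I$ of length $L$, some $P$ whose restriction to $I$ is $P_0$, and some $\mu$ supported on $I$ with $\|\mu\|_2^2\ge(1-\epsilon)\rho$.*

The assumptions of Theorem 4 imply (B), (C) and $\Delta=o(S)$, as checked in the Appendix. Hence $\rho$ is the exact first-order detection boundary in that setting, provided $m\le p$ and $L_{\min}\le L\le L_{\max}=p^{o(1)}$.

### 3.3 The Critical Panel Size

Put
$$m_1=\frac{v^2k^2}{2F^2},\qquad m_2=\frac8{27}\,\frac{Sk^{3/2}}F,\qquad m^*=\max(m_1,m_2).$$

**Corollary 1.**

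*(a) If $m\ge3m^*$, then $\rho=2F\sqrt k$. If $m\ge m^*$ and $m_1/m_2$ tends to $0$ or $\infty$, then $\rho\sim2F\sqrt k$. In either case, under (A)–(C), a window satisfying (1) is a candidate with probability tending to one.*

*(b) Let $P_0$ be as in Theorem 4, and replace the assumptions on $m$ by $m\le(1-\delta)m^*$ for a fixed $\delta\in(0,1)$. Then there is an $\epsilon>0$ with the following property. Every test that is valid in the sense of Theorem 4 has power at most $\alpha+o(1)$ against some alternative that satisfies (1) and has law $P_0$ on $I$.*

For unlinked variants, $S=F^2=L$ and $v^2=L(1-2f)^2/\{f(1-f)\}$. With $L/k\to\infty$, this gives
$$m^*\sim\frac{(\log p)^2}{2f}\quad\text{if }f^2L\ll\log p,\qquad\quad
m^*\sim\frac8{27}\sqrt L\,(\log p)^{3/2}\quad\text{if }f^2L\gg\log p.$$
In the first regime each variant needs about $\frac12(\log p)^2$ copies in the panel, whatever the window length. In the second regime the panel can be much smaller than the window.

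## 4 Discussions

Summary statistics usually come with allele frequencies. The results above show that these frequencies carry enough information to make a reference panel safe without any model for LD. They also identify, in the settings of Theorem 4, the panel size at which the panel stops limiting power.

The analysis assumes Gaussian scores, known variances and a panel from the right population. It does not cover ancestry mismatch, or the non-normality of rare-variant scores for binary traits. The optimality is first-order. The terms $\ell$ and $K-k$ are appreciable at present genome sizes, so the thresholds may be conservative, and we have not studied them numerically. We also do not treat the estimation of region endpoints.

The boundary is a worst case over the direction of $\mu$ and over the LD outside the signal region. If power is required only when the whole genome has weak LD, pooling panel information across windows may permit smaller panels. Theorem 3 covers unequal frequencies and general LD among rare variants, but we have not proved that its constant is optimal there.

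## Appendix

Within a window we write $\Sigma$ and $X_i$ for $\Sigma_I$ and $X_{i,I}$. The operator norm is $\|\cdot\|$, the identity matrix is $\mathrm{Id}$, and $\mathbf 1$ is the vector of ones.

We begin with four lemmas. The first uses the product bound for means of Honda and Takemura (2010) and Waudby-Smith and Ramdas (2024). We apply it to the complementary form $X^T(\mathrm{Id}-M)X$, so that the known trace replaces a boundedness assumption.

**Lemma 1 (Deficit inequality).** *For fixed $0\preceq M\preceq\mathrm{Id}$, $\mathcal A$, $x$ and $\gamma$, with probability at least $1-e^{-x}$,*
$$\operatorname{tr}(M\Sigma)\le\frac{\operatorname{tr}(M\hat\Sigma_{\mathcal A})}{1-\gamma}+D_{\mathcal A}(x,\gamma).$$

*Proof.* Put $t=\operatorname{tr}(M\Sigma)$ and $Z_i=X_i^TMX_i\in[0,W_i]$. The variables $R_i=1-\gamma+\gamma(W_i-Z_i)/S$ are independent and at least $1-\gamma$. Their mean is $1-\gamma t/S\le e^{-\gamma t/S}$. By Markov's inequality, with probability at least $1-e^{-x}$,
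$$\sum_{i\in\mathcal A}\log R_i\le x-|\mathcal A|\gamma t/S.$$
Concavity of the logarithm gives
$$\log(1-\gamma+\gamma W_i/S)\le\log R_i+\frac{\gamma Z_i}{S(1-\gamma)}.$$
Sum over $i\in\mathcal A$ and solve for $t$. ∎

**Lemma 2 (Critical values).** *We have $q(\lambda,z)\ge2F\sqrt z$. If $\mu_I=0$, then $\mathbb P\{Q(I)>q(\lambda,z)\}\le e^{-z}$. If $F\le F'$ and $\sum_{j\le d}\lambda_j\le\sum_{j\le d}b_j$ for all $d$, then $q(\lambda,z)\le\bar q(b,F',z)$.*

*Proof.* We have $\psi''(u)=2/(1-2u)^2$ and $\psi_a''=\{\psi''-\psi''(a)\}_+$. Integrating twice gives
$$u^2+\psi_a(u)\le\psi(u)\le\frac{u^2}{(1-2a)^2}+\psi_a(u). \tag{A.1}$$
The first claim follows from $\psi(u)\ge u^2$. The second is Chernoff's bound, since $\log\mathrm Ee^{\theta Q(I)}=\sum_j\psi(\theta\lambda_j)$.

For the third, recall that domination of the partial sums of decreasing sequences implies $\sum g(\lambda_j)\le\sum g(b_j)$ for every convex nondecreasing $g$ (Marshall, Olkin and Arnold 2011). Apply this to $g(u)=\psi_a(\theta u)$ and use (A.1). ∎

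**Lemma 3 (Matrix Chernoff inequality; Tropp 2012).** *Let $Y_i$ be independent positive semidefinite $L\times L$ matrices with $\|Y_i\|\le R$ and $\sum\mathrm EY_i\preceq\mathrm{Id}$. For $0<\epsilon\le1$,*
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge1+\epsilon\Big)\le Le^{-\epsilon^2/(3R)}.$$

Call a nonrandom sequence $\gamma\in\Gamma$ *admissible* if it is bounded away from 1 and $\gamma\asymp\gamma_0$, where
$$\gamma_0=\min\{1,S\sqrt{k/m}/v\},$$
with $\gamma_0=1$ if $v=0$. Under (A) we have $K\sim k$, $\ell=o(k)$ and $m/k\to\infty$. We also have $\gamma_0\ge k/m\ge k/p$ for large $p$. Hence any target of order $\gamma_0$ that is bounded away from 1 can be rounded down to an admissible element of $\Gamma$, losing at most a factor $e^{1/k}$.

**Lemma 4 (Typical panels).** *Assume (A) and fix $\epsilon\in(0,1)$.*

*(a) $\hat\lambda_j\le(1+\epsilon)\lambda_j+o_P(\Delta)$, uniformly in $j$.*

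*(b) Let $\gamma$ be admissible and $x=O(k)$. Then $D(x,\gamma)$, $D_1(x,\gamma)$ and $D_2(x,\gamma)$ are $O_P(\Delta)$. Under (C),*
$$D(x,\gamma)\le\frac{Sx}{\gamma m}+\frac{\gamma v^2}{2S}+o_P(\rho/k).$$

*(c) $\hat F\le(1+\epsilon)F+O_P(\Delta)$.*

*Proof.* (a) Put $u=S+v\sqrt{m/\ell}$. If $W>S+u$, then $W\le2(W-S)\le2(W-S)^2/u$. The part of $\hat\Sigma$ coming from such genomes thus has expected trace at most $2v^2/u\le2v\sqrt{\ell/m}=o(\Delta)$.

Let $\eta=3(S+u)\ell/(\epsilon^2m)=o(\Delta)$. Apply Lemma 3 to
$$Y_i=m^{-1}(\Sigma+\eta\,\mathrm{Id})^{-1/2}X_iX_i^T(\Sigma+\eta\,\mathrm{Id})^{-1/2}\,1\{W_i\le S+u\},$$
with $R=(S+u)/(m\eta)$. The failure probability is at most $Le^{-\ell}\to0$. Therefore $\hat\Sigma\preceq(1+\epsilon)\Sigma+o_P(\Delta)\,\mathrm{Id}$, which gives (a).

(b) Let $u_i=\gamma(W_i/S-1)\ge-\gamma$. These variables have mean zero and variance $\gamma^2v^2/S^2=O(k/m)$. For $u\ge-\gamma$,
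$$|\log(1+u)|\le\frac{|u|}{1-\gamma},\qquad
0\le u-\log(1+u)\le\min\Big\{\frac{u^2}{2(1-\gamma)},\ \frac{u^2}2+\frac{(-u)_+^3}{3(1-\gamma)}\Big\}.$$
By Chebyshev's inequality,
$$-\sum_i\log(1+u_i)=m\,\mathrm E\{u_1-\log(1+u_1)\}+O_P(\sqrt k).$$
Admissibility gives $S/(\gamma m)\asymp\Delta/k$ and $\gamma v^2/S=O(v\sqrt{k/m})$. Hence
$$D(x,\gamma)\le\frac{Sx}{\gamma m}+O(v\sqrt{k/m})+o_P(\Delta)=O_P(\Delta).$$
The same argument bounds $D_1$ and $D_2$.

Since $\Delta=O(\rho/k)$, the last display proves the refined bound under the second alternative in (C). Under the first alternative, $\mathrm E(-u_1)_+^3=O\{(\gamma v/S)^3\}$ and $\gamma v/S\to0$. The expectation above is then at most $\{1+o(1)\}\gamma^2v^2/(2S^2)$, which again gives the refined bound.

(c) Use the notation of Lemma 1. Since $0\le Z\le W$,
$$\mathrm EZ^2\le\mathrm EZW\le St+v(\mathrm EZ^2)^{1/2},$$
so $\mathrm EZ^2\le2St+v^2$. By Chebyshev's inequality, for either half $j$,
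$$\operatorname{tr}(M\hat\Sigma_j)\le t+O_P\big(\sqrt{(St+v^2)/m}\big)\le(1+\epsilon)t+o_P(\Delta).$$
The probability bounds do not depend on $M$.

Apply this to the second half with $M=\hat\Sigma_1/\|\hat\Sigma_1\|$, conditionally on the first half and with $M=0$ if $\hat\Sigma_1=0$. Then apply it to the first half with $M=\Sigma/\lambda_1$. We have $\|\hat\Sigma_1\|\le2\hat\lambda_1\le4F+o_P(\Delta)$ by (a), so
$$\operatorname{tr}(\hat\Sigma_1\hat\Sigma_2)\le(1+\epsilon)^2F^2+o_P\{(F+\Delta)\Delta\}.$$
Take an admissible $\gamma\le\epsilon$ in Step 1 and use (b). This gives $\hat F\le(1+\epsilon)F/(1-\epsilon)+O_P(\Delta)$. Since $\epsilon$ is arbitrary, (c) follows. ∎

### Control of the Family-Wise Error Rate

**Proof of Theorem 1.** Fix a window with $\mu_I=0$. Let $E_x$ be the event that
$$\sum_{j\le d}\lambda_j\le\sum_{j\le d}b_j(x,\gamma)\qquad\text{for all }d\le L\text{ and }\gamma\in\Gamma.$$
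Let $M$ project onto $d$ leading eigenvectors of $\Sigma$. Then $\operatorname{tr}(M\hat\Sigma)\le\sum_{j\le d}\hat\lambda_j$. Lemma 1 and a union bound give $\mathbb P(E_x^c)\le L|\Gamma|e^{-x-\ell}\le e^{-x}$.

Next apply Lemma 1 to the first half with $M=\Sigma/\lambda_1$. Apply it also, conditionally, to the second half with $M=\hat\Sigma_1/\|\hat\Sigma_1\|$. Outside an event of probability $2e^{-K}$, for all $\gamma\in\Gamma$,
$$F^2\le\frac{\operatorname{tr}(\Sigma\hat\Sigma_1)}{1-\gamma}+FD_1,\qquad
\operatorname{tr}(\Sigma\hat\Sigma_1)\le\frac{\operatorname{tr}(\hat\Sigma_1\hat\Sigma_2)}{1-\gamma}+2\hat\lambda_1D_2.$$
Here $D_j=D_j(K+\ell,\gamma)$, and we used $\lambda_1\le F$. Since $F^2\le c^2+FD_1$ implies $F\le c+D_1$ for $c\ge0$, we obtain $F\le\hat F$.

Let $x^*$ be the least $x\in\{1,\dots,K\}$ for which $E_x$ occurs. It fails to exist with probability at most $e^{-K}$, and $\mathbb P(x^*=x)\le e^{-(x-1)}$.

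If $x^*=x$ and $F\le\hat F$, Lemma 2 gives $h_I\ge q(\lambda,K+1-x)$. The scores are independent of the panel, so
$$\mathbb P\{Q(I)>h_I\}\le3e^{-K}+\sum_{x=1}^Ke^{-(x-1)}e^{-(K+1-x)}=(K+3)e^{-K}.$$
There are at most $pL_{\max}$ windows. ∎

### Bounds of the Threshold

The statistic $Q(I)$ has mean $\|\mu_I\|_2^2$ and variance at most $2F^2+4F\|\mu_I\|_2^2$. Thus $Q(I)/\|\mu_I\|_2^2\to1$ in probability whenever $\|\mu_I\|_2^2\ge2F\sqrt k$. The power statements in Theorems 2 and 3 therefore follow from the bounds on $h_I$.

**Proof of Theorem 2.** Fix $\epsilon\in(0,\frac18)$ and a sufficiently small admissible $\gamma$. By Lemma 4 there is a positive $R=O_P(\Delta)$ such that, for all $j$ and all $x\le K$,
$$b_j=b_j(x,\gamma)\le(1+\epsilon)\lambda_j+R,\qquad\hat F\le(1+\epsilon)F+R.$$
Let $\theta_0$ attain $q(\lambda,k)$. Choose
$$a=\epsilon,\qquad\theta=\min\Big\{\frac{\theta_0}{(1+\epsilon)^2},\frac{\epsilon^2}{2R}\Big\},\qquad\theta'=(1+\epsilon)^2\theta\le\theta_0.$$

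If $\theta b_j\le\epsilon$, then $\psi_\epsilon(\theta b_j)=0$. Otherwise $\theta R\le\epsilon\theta b_j/2$, so that $\theta b_j\le\theta'\lambda_j<\frac12$. Thus $\theta$ is feasible and $\psi_\epsilon(\theta b_j)\le\psi_\epsilon(\theta'\lambda_j)$ for every $j$. Also $\theta^2\hat F^2\le(1+\epsilon)\theta'^2F^2+1$.

By $K\sim k$ and the left side of (A.1),
$$h_I\le\{1+O(\epsilon)\}\,\frac{k+\sum_j\psi(\theta'\lambda_j)}{\theta'}.$$
The function $\psi(u)/u$ is increasing, and $k/\theta'\le k/\theta_0+2kR/\epsilon^2$. The fraction is therefore at most $q(\lambda,k)+2kR/\epsilon^2$. Rescaling $\epsilon$ completes the proof. ∎

**Proof of Theorem 3.** We use two identities, both obtained by one-variable differentiation. First,
$$T(x):=\max_{x_1+x_2=x}\Big(\frac{Sx_1}m+v\sqrt{\frac{2x_2}m}\Big)=\min_{0<\gamma\le1}\Big(\frac{Sx}{\gamma m}+\frac{\gamma v^2}{2S}\Big), \tag{A.2}$$
with minimizer $\gamma(x)=\min\{1,S\sqrt{2x/m}/v\}$. Second, for positive $w$, $F'$ and $T'$,
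$$\min_{0<\theta\le1/(2T')}\Big(\frac w\theta+\theta F'^2\Big)=\max_{y+z=w}\big(2F'\sqrt z+2yT'\big). \tag{A.3}$$
The maxima are over nonnegative variables.

Fix $\epsilon\in(0,\frac18)$. For $x\le K$, let $x'$ be the least multiple of $\epsilon k$ that is at least $x+\ell$. Only boundedly many values of $x'$ occur, so the estimates below hold simultaneously for all $x$.

Let $\gamma$ be the largest element of $\Gamma$ not exceeding $(1-\epsilon)\gamma(x')$. It is admissible. By Lemma 4, (B) and (A.2), the vector $b=b(x,\gamma)$ satisfies
$$b_1\le(1+2\epsilon)T(x')+o_P(\rho/k),\qquad\max_{j\ge2}b_j=o_P(\rho/k).$$
Put
$$T'=(1+4\epsilon)T(x')+\epsilon\rho/k,\qquad F'=(1+\epsilon)F+\epsilon\rho/\sqrt k.$$
With probability tending to one, $\hat F\le F'$, $b_1\le(1-\epsilon)T'$, and $b_j\le\epsilon T'$ for $j\ge2$.

On this event, every $\theta\le1/(2T')$ is feasible and satisfies $\sum_j\psi_\epsilon(\theta b_j)\le c_\epsilon$, where $c_\epsilon=\psi\{(1-\epsilon)/2\}$. Put $w=K+1-x+c_\epsilon$. Taking $a=\epsilon$ and using (A.3),
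$$\bar q(b,\hat F,K+1-x)\le\{1+O(\epsilon)\}\max_{y+z=w}\{2F\sqrt z+2yT(x')\}+O(\epsilon)\rho.$$

For large $p$ we have $x'+w\le(1+2\epsilon)k$. Multiplying all four variables in (2) by $c\ge1$ multiplies the objective by at most $c^2$. Hence $h_I\le\{1+O(\epsilon)\}\rho$ with probability tending to one, and $\epsilon$ is arbitrary. ∎

### The Lower Bound

Let $N=\sum_{j\le L}H_j$ and $V=\operatorname{Var}_{P_0}N=O(Lf)$. In the setting of Theorem 4,
$$S=L,\qquad F\asymp\sqrt L,\qquad W-S=\frac{(1-2f)(N-Lf)}{f(1-f)},\qquad v=\frac{(1-2f)\sqrt V}{f(1-f)}=O\big(\sqrt{L/f}\big).$$
These relations give (B) and $\Delta=o(\sqrt{Lk})=o(S)$.

We next check (C). In case (i), $\rho$ is at least a constant times the geometric mean of $\sqrt{Lk}$ and $Lk^2/m$. Hence
$$kv\sqrt{k/m}\big/\rho=O\big[\{k/(f^2L)\}^{1/4}\big]\to0. \tag{A.4}$$
In case (ii), $V\asymp Lf$, and $N$ is a sum of independent variables with values in $[0,r]$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\mathrm Ee^{-t(N-Lf)}\le e^{t^2rLf/2}$ for $t\ge0$. Thus $\mathrm E(Lf-N)_+^3=O(V^{3/2})$. So (C) holds in both cases.

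**Proof of Theorem 4.** Multiply a maximizer of (2) by $1-\epsilon/4$, and call the result $(x_1,x_2,y,z)$. Its coordinates sum to $(1-\epsilon/4)k$, and its objective value is at least $(1-\epsilon/2)\rho$.

By passing to subsequences, we may assume that either $mf=O(k^2)$ or $mf/k^2\to\infty$. In the latter case $kv\sqrt{k/m}=o(\sqrt{Lk})=o(\rho)$. In case (i) the same term is $o(\rho)$ by (A.4). In these two situations we reset $x_2$ to zero, losing only $o(\rho)$. Thus $x_2>0$ occurs only in case (ii) with $mf=O(k^2)$.

*Step 1: lowering the allele frequencies.* If $x_2=0$, put $s=0$. Otherwise put $s=\sqrt{2x_2/(mV)}$, so that $Ls^2=O\{k/(mf)\}=o(k)$. Define $d\tilde P\propto e^{-sN}dP_0$. Under $\tilde P$ all variants have a common frequency $f'\le f$.

For a tilt of size at most $s$, the density on each block lies between $e^{-sr}$ and $e^{sr}$, and the blocks stay independent. The variance of every linear form therefore changes by a factor between $e^{-sr}$ and $e^{sr}$.

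In particular, $\kappa(t)=\log\mathrm E_{P_0}e^{-t(N-Lf)}$ has second derivative $\{1+o(1)\}V$ on $[0,s]$. Hence
$$L(f-f')=\{1+o(1)\}sV,\qquad m\kappa(s)=\{1+o(1)\}x_2.$$
When $x_2>0$, this gives $m(f-f')=O(\sqrt{kmf/L})=o(k)$.

*Step 2: restoring them with hidden haplotypes.* Put $\pi=x_1/m+2(f-f')$. Then $m\pi=x_1+o(k)$ and $L\pi^2=o(k)$.

Define $P_1$ as follows. With probability $1-\pi$, draw from $\tilde P$. With probability $\pi$, set all $L$ alleles equal to a single Bernoulli variable with mean $f'+(f-f')/\pi\le1$. If $\pi=0$, take $P_1=P_0$. Every variant has frequency exactly $f$ under $P_1$.

Let $\Sigma$ be the LD matrix of $P_0$, and put $\Sigma_0=(1-\pi)\operatorname{Cov}_{\tilde P}X$. Step 1 gives
$$(1-\eta)\Sigma\preceq\Sigma_0\preceq(1+\eta)\Sigma,\qquad\eta=O(\pi+s),\qquad L\eta^2=o(k). \tag{A.5}$$
The LD matrix of $P_1$ has the form $\Sigma_0+(T_1/L)\mathbf1\mathbf1^T$. Its diagonal entries equal one. Since $f'(1-f')\le f(1-f)-(f-f')(1-2f)$,
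$$T_1=L\Big\{1-(1-\pi)\frac{f'(1-f')}{f(1-f)}\Big\}\ge\{1-o(1)\}\Big(\frac{Lx_1}m+v\sqrt{\frac{2x_2}m}\Big). \tag{A.6}$$

*Step 3: one window.* Write $U_I=\sqrt{T_1/L}\,\zeta\mathbf1+Y$, where $\zeta$, $Y$ and the panel are independent. Put $\tau=2\sqrt z/F\to0$. We compare two laws.

- Under the null, the panel has law $P_1$, $\zeta\sim N(0,1)$ and $Y\sim N(0,\Sigma_0)$.
- Under the alternative, the panel has law $P_0$, $\zeta\sim N(\sqrt{2y},1)$ and $Y=\nu+Y'$. Here $\nu\sim N(0,\tau\Sigma^2)$ and $Y'\sim N(0,\Sigma)$ are independent.

The first is our model with population $P_1$ and mean zero. The second is our model with population $P_0$ and the random mean $\mu_I=\sqrt{T_1/L}\,\zeta\mathbf1+\nu$.

Under the alternative,
$$\zeta^2=2y+O_P(\sqrt k),\qquad\|\nu\|_2^2=2F\sqrt z+O_P(\sqrt k),\qquad\mathbf1^T\nu/\sqrt L=o_P(1).$$
For any fixed $c\in(0,1)$, it follows that $\|\mu_I\|_2^2\ge(1-c)T_1\zeta^2+\|\nu\|_2^2-o_P(1)$. Taking $c$ small and using (A.6),
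$$\mathbb P_{\rm alt}\{\|\mu_I\|_2^2\ge(1-\epsilon)\rho\}\to1. \tag{A.7}$$

Let $\Lambda$ be the likelihood ratio of the alternative to the null for $(\text{panel},\zeta,Y)$. We bound the three terms of $\log\Lambda$ under the alternative.

Since $P_1\ge(1-\pi)\tilde P$, the panel contributes at most
$$-m\log(1-\pi)+m\kappa(s)+s\sum_i(N_i-Lf)=x_1+x_2+o_P(k).$$
The variable $\zeta$ contributes $y+O_P(\sqrt k)$.

By (A.5), both laws of $Y$ are supported on the range of $\Sigma$. On that space write
$$\Sigma_0^{-1/2}(\Sigma+\tau\Sigma^2)\Sigma_0^{-1/2}=\mathrm{Id}+E.$$
Then $\|E\|\to0$ and $\|E\|_F\le\{1+o(1)\}\tau F+o(\sqrt k)$. The contribution of $Y$ is distributed as $\frac12\sum_j\{e_jg_j^2-\log(1+e_j)\}$, where the $e_j$ are the eigenvalues of $E$ and the $g_j$ are independent standard normals. Its mean is $\{1+o(1)\}\|E\|_F^2/4\le z+o(k)$, and its variance is $O(k)$.

The three terms sum to at most $(1-\epsilon/4)k+o_P(k)$. Hence
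$$\mathbb P_{\rm alt}(\Lambda\le p^{1-\epsilon/8})\to1. \tag{A.8}$$

*Step 4: the whole genome.* Take $n=\lfloor p/L\rfloor=p^{1-o(1)}$ disjoint independent windows, and let any remaining variants be unlinked and null. Under the global null, every window follows the null law of Step 3. Under the global alternative, one uniformly chosen window follows the alternative law instead. The likelihood ratio is $n^{-1}\sum_j\Lambda_j$.

We use the truncated second moment method (see Ingster and Suslina 2003). Put $\Lambda_j'=\Lambda_j1\{\Lambda_j\le p^{1-\epsilon/8}\}$. By (A.8), $\mathrm E_{\rm null}(\Lambda_j-\Lambda_j')\to0$. Moreover,
$$\operatorname{Var}_{\rm null}\Big(n^{-1}\sum_j\Lambda_j'\Big)\le p^{1-\epsilon/8}/n\to0.$$
The likelihood ratio therefore tends to one in $L^1$, and the average power of the test is at most $\alpha+o(1)$.

By (A.7), this remains true after conditioning on $\|\mu\|_2^2\ge(1-\epsilon)\rho$. Some window and some such $\mu$ thus have power at most $\alpha+o(1)$. ∎

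### The Critical Panel Size

**Proof of Corollary 1.** Dividing the variables in (2) by $k$ gives $\rho=2F\sqrt k\,G(u_1,u_2)$, where
$$G(u_1,u_2)=\max_{x_1+x_2+y+z=1}\big\{\sqrt z+y(u_1x_1+u_2\sqrt{2x_2})\big\},\qquad u_1=\frac{27m_2}{8m},\quad u_2=\sqrt{\frac{2m_1}m}.$$
The function $G$ is continuous, convex, nondecreasing in each argument and at least one.

Write $z=w^2$ and optimize over the other variables. This gives
$$G(u_1,0)=\max_{0\le w\le1}\Big\{w+\frac{u_1}4(1-w^2)^2\Big\},\qquad
G(0,u_2)=\max_{0\le w\le1}\Big\{w+u_2\Big(\frac23\Big)^{3/2}(1-w^2)^{3/2}\Big\}.$$
The maximum of $(1-w)(1+w)^2$ on $[0,1]$ is $32/27$, so $G(u_1,0)=1$ exactly when $u_1\le27/8$. The maximum of $(1-w)(1+w)^3$ is $27/16$, so $G(0,u_2)=1$ exactly when $u_2\le\sqrt2$.

(a) By convexity, $G=1$ whenever $m_2/m+\sqrt{m_1/m}\le1$. This includes $m\ge3m^*$. If $m\ge m^*$ and $m_1/m_2$ tends to $0$ or $\infty$, one argument of $G$ tends to zero and the other stays at or below its critical value. Hence $G\to1$. Now apply Theorem 3.

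(b) A test may ignore part of its panel, so we may take $m\sim(1-\delta)m^*$. Then $m$ is at least of order $\sqrt L\,k^{3/2}$, which gives $m^2/(Lk)\to\infty$. It also gives $mf\to\infty$ in case (i) and whenever $f\ge\frac14$. In case (ii) with $f<\frac14$, we have $m_1f\asymp k^2$, so again $mf\to\infty$. Thus Theorem 4 applies.

At least one argument of $G$ now exceeds its critical value by a fixed factor. Hence $\rho\ge(1+c_\delta)2F\sqrt k$ for some $c_\delta>0$ and all large $p$. Choose $\epsilon>0$ with $(1-\epsilon)(1+c_\delta)\ge1+\epsilon$, and apply Theorem 4. ∎
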